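# Limit theory for low-rank matrix-covariate regression without a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal limit of the maximum likelihood estimator in low-rank matrix-covariate regression requires the fitted rank to equal the true rank. It therefore excludes the null hypothesis and every over-specified fit. We remove this condition and let the dimensions grow. Whenever the number of free parameters is $o(n)$, the estimator can be coupled with a nearly best low-rank approximation of a Gaussian vector. This holds for normal and logistic responses, for sub-exponential designs with arbitrary covariance, and for every coefficient matrix in the model. When the information is separable, we obtain an explicit, generally non-normal limit law covering zero, weak and strong effects. As an application, we find the limiting coverage of entrywise Wald intervals.

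## 1 Introduction

An electroencephalogram, or a table of products between two groups of genetic markers, gives each subject a $p\times q$ covariate matrix $M$. To relate $M$ to a response $Y$ in the presence of confounders $Z\in\mathbb R^m$, Hung and Wang (2013), Zhou, Li, and Zhu (2013), and Hung and Jou (2016) fit the generalized linear model

$$g\{E(Y\mid Z,M)\}=\gamma+\xi^TZ+\mathrm{vec}(\eta)^T\mathrm{vec}(M),\qquad \mathrm{rank}(\eta)\le r. \tag{1}$$

It has $s=1+m+(p+q-r)r$ free parameters. Theorem 2 of Hung and Jou (2016) gives a normal limit for a penalized MLE when the dimensions are fixed and the Jacobian of the factorization $\eta=AB^T$ has rank $s$. For $r<\min(p,q)$, this forces the true matrix to have rank exactly $r$. The hypothesis $\eta=0$ is excluded, as is their first simulation, which fits $r=2$ or $3$ to a matrix of rank one. This leaves two questions.

- (Q1) What replaces the normal limit when the effect is absent, weak or of rank below $r$, and $n$ is large only relative to $s$?
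- (Q2) How often do the usual confidence intervals then cover?

In fixed dimension, (Q1) is answered by the tangent cone theory of Chernoff (1954) and Geyer (1994). Later results for low-rank regression mostly concern regular points. Bastani (2024) proves normality for a positive semidefinite target, and Zhong and Ling (2026) expand the factorized estimator when the rank is known and the signal dominates the noise. Peng *et al.* (2026) obtain normality of a different, debiased estimator when $n\gtrsim r^2(p+q)^2$.

The closest result is that of Agterberg and Vidal (2025). For a positive semidefinite $p\times p$ coefficient, they show that Lipschitz functions of the least squares estimator behave like those of a truncated spectral decomposition in Gaussian noise. They assume an isotropic Gaussian design, $pr^2\ll n\ll p^2r^2$, a known rank, and eigenvalues equal to a large multiple of the noise level. They leave open weak signals, an over-estimated rank, and the distribution of the entries.

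Our aim is to treat these three cases in model (1), for non-Gaussian designs and binary as well as normal responses, with $s/n\to0$ as the only sample size condition. Section 2 answers (Q1), Section 3 answers (Q2), and Section 4 states the limits of the results. Proofs are in the Appendix.

## 2 The Low-rank Estimator at an Arbitrary $\eta$

### 2.1 Model specification

Let $X=(1,Z^T,\mathrm{vec}(M)^T)^T$ and $\beta=(\gamma,\xi^T,\mathrm{vec}(\eta)^T)^T$. Let $\mathcal B_k$ be the set of $\beta$ with $\mathrm{rank}(\eta)\le k$. The data $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$, and the log-likelihood is

$$\ell(\beta)=\frac1n\sum_{i=1}^n\{Y_i\beta^TX_i-\psi(\beta^TX_i)\}.$$

Here $\psi(t)=t^2/2$ for the normal model and $\psi(t)=\log(1+e^t)$ for the logistic model. By a change of units, the normal error variance is one.

The true value $\beta_0$ is any point of $\mathcal B_r$, where $1\le r\le\min(p,q)$. It may depend on $n$, as may $p,q,m,r$ and the law of $X$. Put

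$$\delta=(s/n)^{1/2},\qquad d=p+q,\qquad V_0=E\{\psi''(\beta_0^TX)XX^T\},\qquad \|h\|_V^2=h^TVh.$$

We use two conditions.

- (C1) $V_0$ is positive definite, and for a constant $K$, $E\exp\{|h^TX|/(K\|h\|_{V_0})\}\le2$ for all $h\ne0$.
- (C2) The eigenvalues of $V_0$ are bounded away from $0$ and $\infty$.

Condition (C1) allows arbitrary dependence among the entries of $M$. It includes the interaction design $M=Z_1Z_2^T$, $Z=(Z_1^T,Z_2^T)^T$, for independent centered sub-Gaussian $Z_1,Z_2$ with well-conditioned covariances. In the logistic case we also take $E(\beta_0^TX)^2$ bounded in this and later examples.

### 2.2 Estimation

We consider any estimator $\hat\beta\in\mathcal B_r$ with

$$\ell(\hat\beta)\ge\sup_{\mathcal B_r}\ell-o_p(s/n). \tag{2}$$

Hung and Jou subtract $\frac\lambda2\|A\|_F^2\|B\|_F^2$ from $\ell$. The minimum of $\|A\|_F\|B\|_F$ over factorizations of $\eta$ is the nuclear norm $\|\eta\|_*$. Their estimator therefore maximizes $\ell(\beta)-\frac\lambda2\|\eta\|_*^2$ over $\mathcal B_r$. We allow a random $\lambda\ge0$ with

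$$\lambda\{r+\|\eta_0\|_*(n/d)^{1/2}\}=o_p(1). \tag{3}$$

For a fixed model, (3) follows from their condition $\lambda=o_p(n^{-1/2})$.

If $\eta$ has rank $r$, the range of the Jacobian $\Delta$ of $(\gamma,\xi,A,B)\mapsto\beta$ is the tangent space $\mathcal T$ of $\mathcal B_r$ at $\beta$. Write $V_{\mathcal T}^-=\Delta(\Delta^TV\Delta)^+\Delta^T$ for the inverse of $V$ on $\mathcal T$. The covariance in their theorem is $\Sigma_0=(V_0)^-_{\mathcal T_0}$, with $\mathcal T_0$ the tangent space at $\beta_0$.

### 2.3 Asymptotic property

Let $V$ be $V_0$, or any positive definite matrix with $\|V_0^{-1/2}VV_0^{-1/2}-I\|_{op}\to0$. For $\beta^\circ\sim N(\beta_0,V^{-1}/n)$, define

$$\mathcal N_\epsilon=\Big\{\beta\in\mathcal B_r:\ \|\beta-\beta^\circ\|_V^2\le\min_{\beta'\in\mathcal B_r}\|\beta'-\beta^\circ\|_V^2+2\epsilon\delta^2\Big\}.$$

Couplings below are made on an extension of the probability space.

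**Theorem 1.** *Assume (C1) and $s/n\to0$.*

*(a) If $\hat\beta$ satisfies (2), there are $\epsilon_n\to0$ and a coupling with $\beta^\circ$ such that $P(\hat\beta\in\mathcal N_{\epsilon_n})\to1$.*

*(b) For $0<\epsilon\le1$ and $\rho>0$, the least number $J$ of $\|\cdot\|_V$-balls of radius $\rho\delta$ covering $\mathcal N_\epsilon$ satisfies $E\sqrt{\log J}\le C\sqrt{s\epsilon}/\rho$, with $C$ absolute.*

*(c) Under (C2) and (3), the penalized MLE satisfies (2).*

*If the law of $(Y,X)$ is fixed, (C1) can be replaced by $E\|X\|^2<\infty$ and positive definiteness of $V_0$.*

The estimation error has order $\delta$. Parts (a) and (b) confine $\hat\beta$ to $e^{o_p(s)}$ balls of radius $o(\delta)$, determined by $\beta^\circ$ alone. The condition $s/n\to0$ cannot be weakened. Take $q=r=1$, $m=0$, normal errors, a Gaussian design, and $s/n\to c\in(0,1)$. Then $\|\hat\beta-\beta_0\|_V^2/\delta^2\to1/(1-c)$, whereas (a) would give the limit $1$.

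**Corollary 2.** *Assume the conditions of Theorem 1(a).*

*(a) If $s$ is bounded, $\hat\beta$ is within $o_p(n^{-1/2})$, in $\|\cdot\|_V$, of a point of $\mathcal B_r$ nearest to $\beta^\circ$.*

*(b) If (C2) holds and the $r$-th singular value of $\eta_0$ is of larger order than $\delta$, there is a coupling with $\zeta\sim N(0,\Sigma_0)$ such that $\|\sqrt n(\hat\beta-\beta_0)-\zeta\|_V=o_p(\sqrt s)$.*

For a fixed model, (b) is the theorem of Hung and Jou. Their remaining case, $r=\min(p,q)$, follows from (a).

### 2.4 The explicit limit under separable information

Let $V_{0,\eta}$ be the Schur complement of the $(\gamma,\xi)$-block in $V_0$.

- (C3) There are positive definite $\Omega_1,\Omega_2$ with eigenvalues bounded away from $0$ and $\infty$, and a scalar $\kappa$ with $\kappa\|\eta_0\|_F=O(1)$, such that for $\Omega=\Omega_2\otimes\Omega_1$,
$$\|V_{0,\eta}-\Omega-\kappa\,\Omega\,\mathrm{vec}(\eta_0)\mathrm{vec}(\eta_0)^T\Omega\|_{op}\to0.$$

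In the normal model, (C3) holds with $\kappa=0$ if the residual of $\mathrm{vec}(M)$ from regression on $(1,Z)$ has a Kronecker covariance. The interaction design is an example. In the logistic model, let $M$ be centered and independent of $Z$, with a Kronecker covariance. Under (C1) and (C2), condition (C3) then holds if $M$ is Gaussian or if $\|\eta_0\|_F\to0$.

Take the singular value decomposition

$$\Theta_0=\sqrt n\,\Omega_1^{1/2}\eta_0\Omega_2^{1/2}=\sum_{a=1}^r\theta_au_av_a^T,\qquad\theta_1\ge\dots\ge\theta_r\ge0,$$

and put $\bar\theta_a=\max\{\theta_a,(pq)^{1/4}\}$ and $w_a=1-pq/\bar\theta_a^4$. For independent $g_a\sim N(0,I_p)$ and $g_a'\sim N(0,I_q)$, let

$$\Xi=\sum_{a=1}^r\frac1{\bar\theta_a}\Big(\sqrt{w_a}\,\theta_au_a+\sqrt{1+q/\bar\theta_a^2}\;g_a\Big)\Big(\sqrt{w_a}\,\theta_av_a+\sqrt{1+p/\bar\theta_a^2}\;g_a'\Big)^T. \tag{4}$$

**Theorem 3.** *Assume (C1)–(C3) and (2). Let $r$ be fixed, $p\asymp q\to\infty$, $m=O(d)$ and $d/n\to0$. Then there is a coupling such that*

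$$\big\|\sqrt n\,\Omega_1^{1/2}\hat\eta\,\Omega_2^{1/2}-\Xi\big\|_F=o_p(\sqrt d).$$

The $\theta_a$ may vanish, coincide, lie at the threshold $(pq)^{1/4}$, or diverge at any rates. A component with $\theta_a\gg\sqrt d$ contributes the Gaussian error $u_ag_a'^T+g_av_a^T$. A component at or below the threshold is replaced by the product $(p^{-1/2}+q^{-1/2})g_ag_a'^T$.

Expanding (4) gives

$$n\|\mathrm{vec}(\hat\eta-\eta_0)\|_\Omega^2=\sum_{a=1}^r\mathcal R(\theta_a)+o_p(d),\qquad
\mathcal R(\theta)=\begin{cases}(\sqrt p+\sqrt q)^2+\theta^2,&\theta^4\le pq,\\ p+q+3pq/\theta^2,&\theta^4>pq.\end{cases}$$

The law $N(0,\Sigma_0)$ predicts at most $rd+o_p(d)$. In this setting, the signal condition in Corollary 2(b) is therefore necessary as well as sufficient.

## 3 Judging the Significance of Entries of $\eta$

Hung and Jou estimate $\Sigma_0$ by

$$\hat\Sigma=(\hat V+\lambda I)^-_{\hat{\mathcal T}}\,\hat V\,(\hat V+\lambda I)^-_{\hat{\mathcal T}},$$

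where $\hat{\mathcal T}$ is the tangent space at $\hat\beta$ and $\hat V=n^{-1}\sum_i\hat\nu_iX_iX_i^T$. In the logistic model $\hat\nu_i=\psi''(\hat\beta^TX_i)$. In the normal model $\hat\nu_i=\hat\sigma^{-2}$, with $\hat\sigma^2$ the residual sum of squares divided by $n-s$. Their intervals refer

$$t_{jk}=\sqrt n(\hat\eta_{jk}-\eta_{0,jk})/[\hat\Sigma]_{jk}^{1/2}$$

to $N(0,1)$, where $[\hat\Sigma]_{jk}$ is the diagonal element belonging to $\eta_{jk}$.

Let $a_j$ and $b_k$ be the columns of $\Omega_1^{-1/2}$ and $\Omega_2^{-1/2}$, normalized to unit length. Let $P$ and $Q$ project onto the column and row spaces of $\Xi$. For $\rho_1,\rho_2>0$ and independent $x,y\sim N(0,I_l)$, define

$$t_{jk}^*=\frac{a_j^T(\Xi-\Theta_0)b_k}{(|Pa_j|^2+|Qb_k|^2)^{1/2}},\qquad S_l=\frac{(\sqrt{\rho_1}+\sqrt{\rho_2})\,x^Ty}{(\rho_2|x|^2+\rho_1|y|^2)^{1/2}}.$$

**Theorem 4.** *Assume the conditions of Theorem 3, $\lambda=o_p(1)$, and $\theta_r=O(\sqrt d)$.*

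*(a) In the coupling of Theorem 3, $(pq)^{-1}\sum_{j,k}E\min\{1,|t_{jk}-t_{jk}^*|\}\to0$.*

*(b) Let $(p,q)/d\to(\rho_1,\rho_2)$. Suppose that $\eta_0$ has rank $r_0<r$, has $o(p)$ nonzero rows and $o(q)$ nonzero columns, and that either $r_0=0$ or $\theta_{r_0}/\sqrt d\to\infty$. Then, for $z>0$,*

$$\frac1{pq}\sum_{j,k}\big|P(|t_{jk}|\le z)-P(|S_{r-r_0}|\le z)\big|\to0.$$

*(c) $S_1\sim N(0,1)$, and $P(|S_l|\le z)<P(|S_1|\le z)$ for all $l\ge2$ and $z>0$.*

In setting (b), one superfluous component leaves the intervals asymptotically exact for almost all entries, although $\hat\eta$ is not asymptotically normal. Two or more cause undercoverage at every level. The quantiles of $|S_{r-r_0}|$ restore the nominal level. The normality of $S_1$ is an identity of Shepp (1964); see Drton and Xiao (2016) for its role in singular Wald tests.

For $\rho_1=\rho_2$, with $\varphi$ and $\bar\Phi$ the standard normal density and tail,

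$$P(|S_2|>z)=e^{-z^2/2}-z\sqrt{\pi/2}\,\bar\Phi(z),\qquad P(|S_3|>z)=2\bar\Phi(z)+z\varphi(z)/2.$$

Nominal 95% intervals then have limiting coverage 91.5% and 89.3%, respectively.

## 4 Conclusion

The low-rank MLE has a Gaussian description at every point of the model once $s=o(n)$. The normal limit is its special case for strong signals of full rank.

For non-separable information and weak signals in growing dimension, we locate the estimator in $\mathcal N_{\epsilon_n}$ but do not identify a single limit law. Theorem 4 concerns all but a vanishing fraction of the entries, and does not address Bonferroni levels. Unlike Agterberg and Vidal, we give no convergence rates and do not study local optima. In particular, we do not show that the alternating algorithm attains (2).

## Appendix

Several devices below are borrowed. Lindeberg replacement in a smoothed maximum is from Chatterjee (2005), and Chernozhukov, Chetverikov, and Kato (2014) combine such smoothing with Strassen's theorem. Han and Shen (2023) and Imaizumi and Otsu (2020) locate optimizers by comparing restricted optima. Theorem 1(b) uses an argument of Chatterjee, Dembo, and Ding (2013); see also Ota (2026). The last step of Lemma 3 follows Milman's proof of Dvoretzky's theorem.

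We use Strassen (1965, Theorem 11) in the following form. Let $F$ be closed, and suppose that for every open $A$,

$$P(\zeta_1\in A)\le P\{(x,\zeta_2)\in F\text{ for some }x\in A\}+\epsilon.$$

Then $\zeta_1,\zeta_2$ can be coupled so that $P\{(\zeta_1,\zeta_2)\in F\}\ge1-\epsilon$.

### A.1 Uniform bounds

Write $\|\cdot\|=\|\cdot\|_V$, $\mathcal S=\{h\in\mathcal B_{2r}:\|h\|\le1\}$, $z_i(h)=h^TX_i$ and $T=\delta^{-1/4}$. Put

$$\varepsilon_i=Y_i-\psi'(\beta_0^TX_i),\qquad\nu_i=\psi''(\beta_0^TX_i)\le1,\qquad I_i=1\{|\varepsilon_i|\le T\},\qquad\tilde\varepsilon_i=I_i\varepsilon_i.$$

In the logistic model $I_i=1$. In the normal model $\varepsilon_i$ is symmetric and independent of $X_i$. In both, $E(\tilde\varepsilon_i\mid X_i)=0$. For $W\sim N(0,V)$, let

$$\Lambda=\frac1{n\delta}\sup_{\mathcal S}\Big|\sum_i\tilde\varepsilon_iz_i(h)\Big|,\qquad\Lambda_0=s^{-1/2}\sup_{\mathcal S}|h^TW|.$$

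**Lemma 1.**

*(i) For $0<\epsilon\le1$, an $\epsilon$-separated subset of $\mathcal S$ has at most $(2/\epsilon)^{Cs}$ points.*

*(ii) $E\Lambda\le C$ and $E\Lambda_0^2\le C$.*

*(iii) $E\sup_{\mathcal S}\max_{|I|=s}\sum_{i\in I}|z_i(h)|\le Cs\log(2en/s)$.*

*(iv) Uniformly over $h\in\mathcal S$ with $\|h\|=1$, $n^{-1}\sum_iI_i\nu_i\min\{z_i(h)^2,T^2\}=1+o_p(1)$. The same holds without $I_i$.*

*Proof.* (i) The set $\mathcal B_{2r}$ is the image of a quadratic map in $k=1+m+2rd\le4s$ variables. Warren (1968) shows that $N\ge k$ quadratic polynomials in $k$ variables take at most $(8eN/k)^k$ patterns of nonzero signs.

Take $J$ separated points and an independent $W_0\sim N(0,1)$. The function $h\mapsto h^TW+W_0$ has opposite signs at two given points with probability at least $\epsilon/(2\pi)$. Indeed, the angle between $(V^{1/2}h,1)$ and $(V^{1/2}h',1)$ has sine at least $\|h-h'\|/2$. By a union bound, some $N=k+\lceil4\pi\epsilon^{-1}\log J\rceil$ such functions separate all pairs. Hence $y=k^{-1}\log J$ satisfies $e^y\le C(1+y)/\epsilon$, which gives (i).

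(ii), (iii) Chain along $2^{-j}$-nets. At level $j\ge1$ there are at most $e^{Csj}$ increments, each of norm at most $3\cdot2^{-j}$. It therefore suffices to bound maxima over $J$ unit vectors.

By (C1), $E|\tilde\varepsilon_iz_i|^k\le k!\,C^kT^{k-2}$ for $k\ge2$. Bernstein's inequality bounds the expected maximum of $|\sum_i\tilde\varepsilon_iz_i|$ by $C(\sqrt{n\log2J}+T\log2J)$. Summing over levels gives $E\Lambda\le C(1+T\delta)\le C$. The Gaussian maximum has $L^2$ norm at most $C\sqrt{\log2J}$, which bounds $\Lambda_0$.

The seminorm $\mathsf N(h)=\max_{|I|=s}\sum_{i\in I}|z_i(h)|$ satisfies $Ee^{\mathsf N(h)/C}\le2^s\binom ns$ for unit $h$. Its expected maximum is at most $C\{\log J+s\log(2en/s)\}$, and (iii) follows.

(iv) The mean is $1+o(1)$ uniformly, by (C1). Each summand is a $2T$-Lipschitz function of $z_i$ that vanishes at zero. Symmetrization, contraction, and the proof of (ii) with random signs in place of $\tilde\varepsilon_i$ bound the expected uniform deviation by $CT\delta\to0$. ∎

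### A.2 Proof of Theorem 1

Let $\mathcal H=(\mathcal B_r-\beta_0)/\delta$, $\mathcal H_R=\{h\in\mathcal H:\|h\|\le R\}$ and $\hat h=(\hat\beta-\beta_0)/\delta$. Elements of $\mathcal H$, and differences of two of them, lie in the cone $\mathcal B_{2r}$. Put

$$B_i(t)=\psi(\beta_0^TX_i+t)-\psi(\beta_0^TX_i)-t\psi'(\beta_0^TX_i),\qquad\chi_i(h)=\delta\varepsilon_iz_i(h)-B_i(\delta z_i(h)).$$

Then $L(h)=\delta^{-2}\{\ell(\beta_0+\delta h)-\ell(\beta_0)\}=s^{-1}\sum_i\chi_i(h)$. We compare $L$ with

$$L^+(h)=\frac1s\sum_i\Big\{\delta\tilde\varepsilon_iz_i(h)-\frac{\delta^2\|h\|^2}2\Big\},\qquad L^-(h)=\frac1s\sum_i\min\{\chi_i(h),1\},$$

$$G(h)=\frac{h^TW}{\sqrt s}-\frac{\|h\|^2}2.$$

With $\beta^\circ=\beta_0+n^{-1/2}V^{-1}W$, the set $\mathcal N_\epsilon$ corresponds to $\{h\in\mathcal H:G(h)\ge\sup_{\mathcal H}G-\epsilon\}$.

*Step 1: localization.* Clearly $L^-\le L$. For fixed $R$ we claim

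$$\sup_{R\mathcal S}(L-L^+)\le o_p(1). \tag{5}$$

Indices with $I_i=0$ occur only in the normal model, where $\chi_i\le\varepsilon_i^2/2$. Their contribution to $L$ is thus bounded by a variable of mean $\delta^{-2}E(1-I_1)\varepsilon_1^2/2\to0$.

Since $|\psi'''|\le\psi''$ and $B_i$ increases away from zero,

$$B_i(\delta z_i(h))\ge\tfrac12e^{-\delta TR}\delta^2\nu_i\|h\|^2\min\{z_i(h/\|h\|)^2,T^2\}.$$

Lemma 1(iv) now gives (5).

Also $L^+(h)\le\Lambda\|h\|-\|h\|^2/2$. For large $R$, with probability as close to one as desired, $L\le-R$ on the sphere of radius $R$ in $\mathcal B_{2r}$. Concavity and $L(0)=0$ then give

$$L(h)\le-\|h\|\qquad(h\in\mathcal B_{2r},\ \|h\|\ge R). \tag{6}$$

In particular $\|\hat h\|=O_p(1)$.

*Step 2: replacement.* Fix $R$, $C_0$ and a function $f$ with three bounded derivatives. We show that, uniformly over nonempty $F_1,F_2\subset\mathcal H_R$ with $\log|F_j|\le C_0s$,

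$$Ef\big(\max_{F_1}L^+-\max_{F_2}L^-\big)-Ef\big(\max_{F_1}G-\max_{F_2}G\big)\to0. \tag{7}$$

Represent $G(h)$ as $s^{-1}\sum_i(\delta h^TW_i-\delta^2\|h\|^2/2)$, with independent $W_i\sim N(0,V)$. Let $\chi,\chi'$ be $i$-th summands, either both from $G$ or both from $L^\pm$. For fixed $\tau\ge1$, uniformly on $\mathcal H_R$,

$$\begin{gathered}E\chi(h)=-\tfrac12\delta^2\|h\|^2+o(\delta^2),\qquad E\chi(h)\chi'(h')=\delta^2h^TVh'+o(\delta^2),\\ E|\chi(h)|^3e^{3\tau\max\{\chi(h),0\}}=O(\delta^3).\end{gathered} \tag{8}$$

For $G$ this is immediate. For $L^+$, use (C1) and $\delta T\to0$. For $L^-$, use $|B_i(t)-\nu_it^2/2|\le|t|^3$ and $E|\chi_i|^3=O(\delta^3)$; truncation at $1$ then changes the first two moments by $O(\delta^3)$. Both kinds of data summand are within $o(\delta)$ of $\delta\varepsilon_iz_i(h)$ in $L^2$, which gives the mixed moment.

Replace each maximum by $(\tau s)^{-1}\log\sum_{h\in F_j}\exp\{\tau\sum_i\chi^{(i)}(h)\}$, where $\chi^{(i)}$ is the $i$-th summand. This costs at most $C_0/\tau$. Exchange data summands for Gaussian ones, one index at a time.

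Condition on all other indices. Inserting the summand $\chi$ changes the $j$-th smoothed maximum by $y_j/(\tau s)$, where

$$y_j=\log(1+x_j),\qquad x_j=\langle e^{\tau\chi}-1\rangle_j.$$

Here $\langle\cdot\rangle_j$ averages over a probability measure on $F_j$ that is independent of $\chi$.

By (8), $E|x_j|^3=O(\delta^3)$. Jensen's inequality gives $\tau\langle\chi\rangle_j\le y_j\le x_j$, so $E|y_j|^3=O(\delta^3)$ as well. For all $x>-1$ and $y=\log(1+x)$,

$$|y-x+x^2/2|\le C(|x|^3+|y|^3),\qquad|y-x|\le C(x^2+y^2).$$

Expanding the exponential and using (8), we obtain

$$Ey_j=\big\langle\tau E\chi+\tfrac12\tau^2E\chi^2\big\rangle_j-\tfrac12Ey_j^2+O(\delta^3),\qquad Ey_jy_k=\tau^2\big\langle\langle E\chi(h)\chi'(h')\rangle_j\big\rangle_k+O(\delta^3).$$

The first two moments of $y_1-y_2$ thus agree up to $o(\delta^2)$ for the data and Gaussian summands. By Taylor's theorem, one exchange changes $Ef$ by $o(\delta^2/s)$. There are $n=s/\delta^2$ exchanges. Letting $n\to\infty$ and then $\tau\to\infty$ proves (7).

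*Step 3: part (a).* Fix $\epsilon>0$. Choose $R$ so that, for large $n$, each of the events $\{\|\hat h\|\le R,\ \Lambda\le R\}$ and $\{\Lambda_0\le R/2\}$ has probability at least $1-\epsilon$. On the first, $L^+$ is $2R$-Lipschitz on $\mathcal H_R$. On the second, so is $G$, and $\sup_{\mathcal H}G=\sup_{\mathcal H_R}G$.

Given an open set $A$, take $\epsilon/(2R)$-nets $F_1$ of $A\cap\mathcal H_R$ and $F_2$ of $\mathcal H_R$. If $F_1$ is empty, then $P(\hat h\in A)\le\epsilon$. Otherwise (7) applies, by Lemma 1(i). On the first event, $\hat h\in A$ implies, by (5) and (2),

$$\max_{F_1}L^+\ge L^+(\hat h)-\epsilon\ge L(\hat h)-\epsilon-o_p(1)\ge\max_{F_2}L^--\epsilon-o_p(1).$$

Take $f$ between the indicators of $[-2\epsilon,\infty)$ and $[-3\epsilon,\infty)$. Uniformly in $A$,

$$P(\hat h\in A)\le P\Big\{G(h)\ge\sup_{\mathcal H}G-4\epsilon\text{ for some }h\in A\cap\mathcal H\Big\}+2\epsilon+o(1).$$

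The set of $(h,W)$ with $h\in\mathcal H$ and $G(h)\ge\sup_{\mathcal H}G-4\epsilon$ is closed. Strassen's theorem, with $\epsilon$ tending to zero slowly, proves (a).

*Step 4: part (b).* Let $\Gamma(W)=\sup_{\mathcal H}G$. For $c\ge1$, a maximizer defining $\Gamma(cW)$ has norm at most $2c\Lambda_0$. Hence $\Gamma(cW)\le\Gamma(W)+2c(c-1)\Lambda_0^2$.

For an independent copy $W'$ of $W$,

$$\Gamma(W+\sqrt\epsilon\,W')\ge\Gamma(W)-\epsilon+\sqrt{\epsilon/s}\,\sup\{h^TW':\beta_0+\delta h\in\mathcal N_\epsilon\}.$$

The left side has the law of $\Gamma(\sqrt{1+\epsilon}\,W)$. So the supremum has mean at most $C\sqrt{s\epsilon}$. Sudakov's inequality bounds its conditional mean given $W$ below by $c\rho\sqrt{\log J}$, proving (b).

*Step 5: part (c).* Let $H$ be the matrix part of $h\in\mathcal H$. The centered, rescaled penalty is

$$\mathrm{pen}(h)=\lambda(\|\eta_0+\delta H\|_*^2-\|\eta_0\|_*^2)/(2\delta^2).$$

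We have $\|H\|_*\le C\sqrt r\|h\|$ and $s\ge rd/2$. By (3), uniformly on $\mathcal H$,

$$-o_p(1)\|h\|\le\mathrm{pen}(h)\le o_p(1)(\|h\|+\|h\|^2).$$

By (6), both $L$ and $L-\mathrm{pen}$ attain their maxima in $\mathcal H_R$ with probability close to one. There the penalty is $o_p(1)$, which gives (2).

*A fixed law with second moments.* The law of large numbers and dominated convergence give $s^{-1}\sum_iB_i(\delta z_i(h))\to\|h\|^2/2$ in probability. By convexity this is locally uniform. By the central limit theorem, $W$ can be chosen with $n^{-1/2}\sum_i\varepsilon_iX_i-W=o_p(1)$. Thus $L-G\to0$ locally uniformly, which gives (6) and (a). Steps 4 and 5 are unchanged. ∎

### A.3 Proof of Corollary 2

If $s$ is bounded, Theorem 1(b) shows that one ball of radius $\rho\delta$ covers $\mathcal N_{\epsilon_n}$ with probability tending to one, for each $\rho>0$. This proves (a). For (b), and for later use, we separate the strong components.

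**Lemma 2.** *Assume also (C2). Let $\eta_0/\delta=\Theta_1+\Theta_2$, where $\Theta_1$ has rank $k$ and diverging nonzero singular values, $\mathrm{rank}(\Theta_2)\le r-k$, and $\|\Theta_2\|_F=O(1)$. Partition matrices according to the column and row spaces of $\Theta_1$ and their complements. Let*

$$\mathcal H'=\{h:\mathrm{rank}\,(H+\Theta_2)_{22}\le r-k\}.$$

*Then $\hat h$ is within $o_p(1)$ of some $h'\in\mathcal H'$ with $G(h')\ge\sup_{\mathcal H'}G-o_p(1)$.*

*Proof.* Both $\mathcal H$ and $\mathcal H'$ contain zero and lie in $\mathcal B_{2r}$. Their near-maximizers therefore have norm $O_p(1)$. For bounded $F=H+\Theta_2$,

$$\mathrm{rank}(\Theta_1+F)=k+\mathrm{rank}(F_{22}-E),\qquad E=F_{21}\{(\Theta_1+F)_{11}\}^{-1}F_{12}.$$

The matrix $E$ does not depend on $F_{22}$, has rank at most $k$, and satisfies $\|E\|_F=o(1)$. Subtracting $E$ from $H_{22}$ maps bounded parts of $\mathcal H$ into $\mathcal H'$, and adding it maps back. Either move changes $G$ by $(\Lambda_0+1)\,o(1)$. Now apply Theorem 1(a). ∎

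For Corollary 2(b), take $V=V_0$, $k=r$ and $\Theta_2=0$. Then $\mathcal H'=\mathcal T_0$. On this subspace $G$ has maximizer $h^*=s^{-1/2}\Sigma_0W$, and $G(h^*)-G(h')=\|h'-h^*\|^2/2$. Take $\zeta=\Sigma_0W$. ∎

### A.4 Proof of Theorem 3

Let $A^\epsilon$ denote the Frobenius $\epsilon$-neighborhood of a set $A$. A linear change of variables makes $\Omega=I$. Put $\hat\Theta=\sqrt{n/d}\,\hat\eta$. By Strassen's theorem, it suffices to show that for each $\epsilon>0$ and all large $n$,

$$P(\hat\Theta\in A)\le P(\Xi/\sqrt d\in A^\epsilon)+\epsilon\quad\text{for every Borel }A. \tag{9}$$

Passing to subsequences, assume that $(p,q)/d\to(\rho_1,\rho_2)$, that $\theta_a/\sqrt d\to\vartheta_a\in[0,\infty]$, and that $\|\eta_0\|_F$ converges in $[0,\infty]$. Let $\mathsf W$ be a $p\times q$ matrix with independent $N(0,1/d)$ entries.

**Lemma 3.** *Suppose all $\vartheta_a$ are finite, and let $\mathsf Y=\Theta_0/\sqrt d+\mathsf W$. For $\epsilon_n\to0$, let $\mathcal M$ be the set of matrices $\Theta$ of rank at most $r$ that minimize $\|\mathsf Y-\Theta\|_F^2$ to within $\epsilon_n$. Then (9) holds with $P(\mathcal M\cap A\ne\emptyset)$ on the left.*

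*Proof. Step 1: the spectrum.* Put $\vartheta_*=(\rho_1\rho_2)^{1/4}$, $\bar\vartheta_a=\max(\vartheta_a,\vartheta_*)$ and $\sigma_*=\sqrt{\rho_1}+\sqrt{\rho_2}$. In this proof $w_a$ denotes its limit $1-\rho_1\rho_2/\bar\vartheta_a^4$. Let $(\sigma_j,\hat u_j,\hat v_j)$ be the singular triples of $\mathsf Y$.

By Benaych-Georges and Nadakuditi (2012) and Weyl's inequality, in probability,

$$\sigma_a\to\bar\sigma_a=\{(\bar\vartheta_a^2+\rho_1)(\bar\vartheta_a^2+\rho_2)\}^{1/2}/\bar\vartheta_a\quad(a\le r),\qquad\sigma_{r+1}\to\sigma_*.$$

Let $l$ be the number of $\vartheta_a>\vartheta_*$, so that $\bar\sigma_a=\sigma_*$ exactly when $a>l$.

We also need the overlaps, including those at the edge. Let $\mathcal U$ have the $2r$ columns $(u_a,0)$ and $(0,v_a)$. Let $\mathcal W$ and $\mathcal Y$ be the symmetric dilations of $\mathsf W$ and $\mathsf Y$. For $\mathrm{Im}\,z>0$, rotation invariance and the Marchenko–Pastur law give

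$$\mathcal U^T(z-\mathcal W)^{-1}\mathcal U\to\mathrm{diag}(m_1I_r,m_2I_r),\qquad m_1^{-1}=z-\rho_2m_2,\quad m_2^{-1}=z-\rho_1m_1.$$

Put $x=1/(m_1m_2)$, so that $z^2=(x+\rho_1)(x+\rho_2)/x$. For real $z>\sigma_*$, $x$ is the root above $\vartheta_*^2$. By the Woodbury formula, $\mathcal U^T(z-\mathcal Y)^{-1}\mathcal U$ converges to the direct sum over $a$ of

$$\frac1{x-\vartheta_a^2}\begin{pmatrix}(x+\rho_2)/z&\vartheta_a\\ \vartheta_a&(x+\rho_1)/z\end{pmatrix}. \tag{10}$$

The corresponding matrix-valued spectral measures converge weakly in probability. On $(0,\infty)$ they equal $\frac12\sum_jf_jf_j^T\delta_{\sigma_j}$, where $f_j=\mathcal U^T(\hat u_j,\hat v_j)$ and $\delta_{\sigma_j}$ is a point mass.

As $z\downarrow\sigma_*$, we have $x-\vartheta_*^2\asymp(z-\sigma_*)^{1/2}$. Hence $(z-\sigma_*)$ times (10) tends to zero, and the limiting measure has no atom at $\sigma_*$.

For $a\le l$, (10) has a pole at $\bar\sigma_a$ with residue $\frac12(c_a,c_a')^T(c_a,c_a')$, where

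$$c_a^2=\frac{w_a\bar\vartheta_a^2}{\bar\vartheta_a^2+\rho_1},\qquad c_a'^2=\frac{w_a\bar\vartheta_a^2}{\bar\vartheta_a^2+\rho_2},\qquad c_a,c_a'\ge0.$$

Two matrices $F,F_0$ of equal size with $FF^T=F_0F_0^T$ differ by an orthogonal factor. By compactness, we can therefore rotate the pairs $(\hat u_a,\hat v_a)$ within each group of equal $\vartheta_a$ so that

$$f_a\to(c_ae_a,c_a'e_a)\qquad(a\le l), \tag{11}$$

where $e_a$ is the $a$-th basis vector of $\mathbb R^r$. This rotation leaves $\sum_{a\le l}\bar\sigma_a\hat u_a\hat v_a^T$ unchanged. For $a>l$, $c_a=c_a'=0$.

*Step 2: all near-minimizers.* Choose $\omega_n\to0$ so slowly that $\epsilon_n/\omega_n\to0$ and, with probability tending to one, $|\sigma_j-\sigma_*|\le\omega_n/2$ for $l<j\le r+1$. Let $J=\{j>l:\sigma_j\ge\sigma_*-\omega_n\}$. Neither the Marchenko–Pastur law nor the limit above has an atom at $\sigma_*$, so

$$|J|=o_p(d),\qquad\sum_{j\in J}|f_j|^2=o_p(1). \tag{12}$$

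For $\Theta\in\mathcal M$, take a rank-$r$ orthogonal projection $\Pi$ with $\Pi\Theta=\Theta$. Put $\pi_j=|\Pi\hat u_j|^2$ for $j\le p$, using the unrotated vectors completed to a basis, with $\sigma_j=0$ for $j>q$. Since $\sum_j\pi_j=r$, the excess of $\|\mathsf Y-\Theta\|_F^2$ over its minimum equals

$$\|\Pi\mathsf Y-\Theta\|_F^2+\sum_{j\le r}(\sigma_j^2-\sigma_{r+1}^2)(1-\pi_j)+\sum_{j>r}(\sigma_{r+1}^2-\sigma_j^2)\pi_j.$$

Every term is nonnegative. Hence $\|\Pi\mathsf Y-\Theta\|_F$, $\sum_{j\le l}(1-\pi_j)$ and $\sum_{j>l,\,j\notin J}\pi_j$ are $o_p(1)$, uniformly on $\mathcal M$.

Let $\hat U_J,\hat V_J$ collect the singular vectors indexed by $J$. The range of $\Pi$ has an orthonormal basis within $o_p(1)$ of $\hat u_1,\dots,\hat u_l,\hat U_J\alpha_{l+1},\dots,\hat U_J\alpha_r$, for some orthonormal $\alpha_a\in\mathbb R^J$. Since $\|\mathsf Y\|_{op}=O_p(1)$, uniformly on $\mathcal M$,

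$$\Theta=\sum_{a\le l}\bar\sigma_a\hat u_a\hat v_a^T+\sigma_*\sum_{a>l}(\hat U_J\alpha_a)(\hat V_J\alpha_a)^T+o_p(1). \tag{13}$$

Let $\mathcal O$ be the set of matrices

$$\sum_{a\le r}\bar\sigma_a\Big(c_au_a+\sqrt{1-c_a^2}\,x_a\Big)\Big(c_a'v_a+\sqrt{1-c_a'^2}\,y_a\Big)^T,$$

where $(x_a)$ and $(y_a)$ are orthonormal systems orthogonal to all the $u_a$ and all the $v_a$, respectively. By (11)–(13), $\mathcal M$ lies within $o_p(1)$ of $\mathcal O$. Moreover, (13) has at most $r|J|=o_p(d)$ free coordinates, which are bounded and enter in a Lipschitz way. So for each $\epsilon$, with probability tending to one, $\mathcal M$ is covered by $e^{o(d)}$ balls of radius $2\epsilon$ centered in $\mathcal O$.

*Step 3: the law.* The group $SO(p-r)\times SO(q-r)$, acting on the two orthogonal complements, preserves the law of $\mathcal M$ and is transitive on $\mathcal O$. Let $\mu$ be the invariant probability on $\mathcal O$.

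On this group, a 1-Lipschitz function exceeds its mean by $t$ with Haar probability at most $e^{-cdt^2}$ (Meckes, 2019, Theorem 5.17). Thus, of two subsets of $\mathcal O$ at distance at least $\epsilon$, one has $\mu$-measure at most $e^{-c\epsilon^2d}$.

If $\mu(A^{3\epsilon})<1-\epsilon$, it follows for large $d$ that $\mu(A^{2\epsilon})\le e^{-c\epsilon^2d}$. Rotate $\mathcal M$ by an independent Haar element. Each center of the cover then has law $\mu$, and a union bound gives $P(\mathcal M\cap A\ne\emptyset)=o(1)$, uniformly in such $A$. In either case,

$$P(\mathcal M\cap A\ne\emptyset)\le\mu(A^{3\epsilon})+\epsilon\quad\text{for large }n.$$

Finally, Gram–Schmidt produces a draw from $\mu$ with $x_a=g_a/\sqrt p+o_p(1)$ and $y_a=g_a'/\sqrt q+o_p(1)$. We have

$$(\bar\vartheta_a^2+\rho_1)(1-c_a^2)=\rho_1(1+\rho_2/\bar\vartheta_a^2),$$

and likewise for $c_a'$. This draw is therefore $\Xi/\sqrt d+o_p(1)$. As $\epsilon$ is arbitrary, the lemma follows. ∎

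*Completion of the proof.* Let $k$ be the number of infinite $\vartheta_a$. Split $\Theta_0/\sqrt d=\Theta_1+\Theta_2$ into its first $k$ components and the rest. Since $s\asymp d$, Lemma 2 applies at this scale. Let $\mathcal T=\{H:H_{22}=0\}$.

If $\|\eta_0\|_F\to0$, the $\kappa$-term in (C3) is negligible. Otherwise $k\ge1$, and $\eta_0/\|\eta_0\|_F$ is within $o(1)$ of $e=\Theta_1/\|\Theta_1\|_F\in\mathcal T$. We may thus choose $V$ with Schur complement $I$ in the first case and $I+\kappa'\mathrm{vec}(e)\mathrm{vec}(e)^T$ in the second. By (C2), $1+\kappa'$ is bounded away from $0$ and $\infty$.

After maximizing out $(\gamma,\xi)$, the Gaussian problem in Lemma 2 separates over $\mathcal T$ and $\mathcal T^\perp$. Its noise is $\mathsf W$, up to a term of order $d^{-1/2}$ along $e$. Therefore

$$\hat\Theta=\Theta_1+P_{\mathcal T}\mathsf W+\Theta'+o_p(1),$$

where $P_{\mathcal T}$ is the orthogonal projection and $\Theta'\in\mathcal T^\perp$ is a best rank-$(r-k)$ approximation of $\Theta_2+\mathsf W_{22}$ up to excess $o_p(1)$.

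With independent standard Gaussian vectors $g_a,g_a'$, we can write

$$\Theta_1+P_{\mathcal T}\mathsf W=d^{-1/2}\sum_{a\le k}(\theta_au_av_a^T+u_ag_a'^T+g_av_a^T)+o_p(1).$$

Up to $o_p(1)$, these are the first $k$ terms of $\Xi/\sqrt d$. The block $\mathsf W_{22}$ is independent of $P_{\mathcal T}\mathsf W$. Condition on the latter, and apply Lemma 3 to that block and the translated set $A-\Theta_1-P_{\mathcal T}\mathsf W$. Replacing $(p-k,q-k)$ by $(p,q)$ changes the remaining terms of $\Xi/\sqrt d$ by $o_p(1)$. Integrating gives (9). ∎

### A.5 Proof of Theorem 4

*The standard errors.* The normalized left factors in (4) are asymptotically orthonormal, and so are the right factors. Hence the $r$-th singular value of $\Xi$ is at least $c\sqrt d$ with probability tending to one. By Theorem 3, $\hat\eta$ then has rank $r$. The projections $\hat P,\hat Q$ onto the column and row spaces of $\Omega_1^{1/2}\hat\eta\,\Omega_2^{1/2}$ satisfy $\|\hat P-P\|_*+\|\hat Q-Q\|_*=o_p(1)$.

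Take $V=V_0$. Lemma 1(iv), without $I_i$, remains true with $\hat\nu_i$ in place of $\nu_i$. In the normal model this is because

$$(n-s)\hat\sigma^2=\sum_i\varepsilon_i^2-2sL(\hat h),\qquad L(\hat h)=O_p(1).$$

In the logistic model $|\hat\nu_i-\nu_i|\le\delta|z_i(\hat h)|$, so Lemma 1(iii) bounds the change by $O_p(T^2\delta\log(1/\delta))=o_p(1)$.

Since $\hat{\mathcal T}\subset\mathcal B_{2r}$, all eigenvalues of $\hat V$ relative to $V_0$ on $\hat{\mathcal T}$ are at least $1-o_p(1)$. We claim that, for each $\epsilon>0$, fewer than $\epsilon s$ of them exceed $1+\epsilon$, with probability tending to one.

Otherwise, let $\mathcal E$ be the span of their eigenvectors. At a vertex $h$ of the bounded polytope $\{h\in\mathcal E:\max_i|z_i(h)|\le1\}$, at least $\epsilon s$ of the $|z_i(h)|$ equal their maximum. Rescale so that $\|h\|=1$. Lemma 1(iii) gives $\max_i|z_i(h)|=O_p(\epsilon^{-1}\log(1/\delta))$, which is below $T$ with probability tending to one. The truncation in Lemma 1(iv) is then inactive. So $h^T\hat Vh=1+o_p(1)$, a contradiction.

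Together with $\lambda=o_p(1)$, this gives $\|\hat\Sigma-(V_0)^-_{\hat{\mathcal T}}\|_*=o_p(d)$. The $\eta$-block of $(V_0)^-_{\hat{\mathcal T}}$ is the inverse of $V_{0,\eta}$ on the tangent space at $\hat\eta$. By (C3), replacing $V_{0,\eta}$ by $\Omega$ costs $o(d)$ in nuclear norm. The resulting diagonal entries are

$$(\Omega_1^{-1})_{jj}(\Omega_2^{-1})_{kk}\big(|\hat Pa_j|^2+|\hat Qb_k|^2-|\hat Pa_j|^2|\hat Qb_k|^2\big).$$

*Part (a).* Draw $(j,k)$ uniformly and independently of everything else. Put

$$N_{jk}=\sqrt d\,a_j^T(\Xi-\Theta_0)b_k,\qquad D_{jk}=d(|Pa_j|^2+|Qb_k|^2).$$

The matrices $\sum_ja_ja_j^T$ and $\sum_kb_kb_k^T$ have bounded operator norm, and the nuclear norm bounds the sum of absolute diagonal entries. Theorem 3 and the preceding estimates therefore give

$$t_{jk}=\frac{N_{jk}+o_p(1)}{\{D_{jk}+o_p(1)\}^{1/2}},\qquad N_{jk}=O_p(1).$$

Let $\phi_r$ be the $r$-th left factor in (4). Since $\theta_r=O(\sqrt d)$, we have $|\phi_r|^2=O_p(d)$. Also $a_j^T\phi_r$ is normal with variance at least one. Hence $D_{jk}\ge d(a_j^T\phi_r)^2/|\phi_r|^2$ is bounded away from zero in probability, and (a) follows.

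*Part (b).* For a zero row $j$ and a zero column $k$ of $\eta_0$, we have $a_j^Tu_a=b_k^Tv_a=0$ for $a\le r_0$. These components contribute $o_p(1)$ to $N_{jk}$ and $D_{jk}$. With $x=(a_j^Tg_a)_{a>r_0}$ and $y=(b_k^Tg_a')_{a>r_0}$,

$$N_{jk}=(\rho_1^{-1/2}+\rho_2^{-1/2})\,x^Ty+o_p(1),\qquad D_{jk}=|x|^2/\rho_1+|y|^2/\rho_2+o_p(1),$$

uniformly in such $(j,k)$. Thus $t_{jk}^*$ converges in law to $S_{r-r_0}$, which has a continuous distribution. Part (a) gives (b).

*Part (c).* Write $|x|=R\sin\phi$, $|y|=R\cos\phi$ and $x^Ty=|x||y|U$. The variables $R,\phi,U$ are independent, and $\phi$ has density proportional to $\sin^{l-1}(2\phi)$ on $(0,\pi/2)$. With $\omega=\sqrt{\rho_2}/(\sqrt{\rho_1}+\sqrt{\rho_2})$,

$$S_l^2=\frac{R^2U^2}{1+D_\omega^2},\qquad D_\omega=\omega\tan\phi-(1-\omega)\cot\phi.$$

At $\omega=1$ this is $(x^Ty)^2/|x|^2\sim\chi_1^2$, and $\{|D_1|\le t\}=(0,\arctan t]$ for $t>0$.

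For $0<\omega<1$, the set $\{|D_\omega|\le t\}$ is an interval $[\phi_-,\phi_+]$ inside $(0,\pi/2)$, with

$$\tan\phi_+-\tan\phi_-=t/\omega,\qquad\tan\phi_+\tan\phi_-=(1-\omega)/\omega.$$

Its length is again $\arctan t$.

If $l=1$, then $\phi$ is uniform and the two intervals have equal probability. By symmetry of $S_1$, it is standard normal. If $l\ge2$, the density of $\phi$ is symmetric and strictly unimodal, so the interior interval has strictly larger probability. Conditioning on $(R,U)$ proves the inequality.

For $\rho_1=\rho_2$, rotating $(x,y)$ to $(x+y,x-y)/\sqrt2$ shows that $S_l$ has the law of $R\cos2\phi$. Integration gives the two tail formulas in Section 3. ∎
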